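# A Short Proof of the Basis Theorem behind the Smooth Test for Elliptical Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the theorem on which Ducharme and Lafaye de Micheaux base their goodness-of-fit test for elliptical distributions. A single count shows both that their polynomials span each degree and that the blocks they form are irreducible under orthogonal transformations. One limit then gives affine irreducibility. One clause of the original statement, the affine invariance of the space of orthogonal polynomials of degree $k$, is false as worded. We prove it modulo polynomials of lower degree and check that the invariance of the test is unaffected.

## 1. Introduction

Elliptically contoured (EC) distributions keep the geometry of the multivariate normal (MVN) while leaving its tails free. We consider $m$-dimensional EC densities

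$$f(\boldsymbol x;\eta)=c_m\sqrt{\det(\mathbf V^{-1})}\;\phi_m\big((\boldsymbol x-\boldsymbol\mu)^T\mathbf V^{-1}(\boldsymbol x-\boldsymbol\mu)\big),\tag{1.1}$$

where $\phi_m$ is a given generator, $c_m$ is a constant, $\mathbf V$ is positive definite and $\eta=(\boldsymbol\mu,\mathbf V^{-1})$.

A smooth test of such a model expands the departure from (1.1) in an orthonormal basis. Ducharme and Lafaye de Micheaux [5] use products of radial polynomials and spherical harmonics. Their main result, [5, Theorem 3.1], asserts that these products are complete and fall into irreducible subspaces. The first property lets the test approach almost any alternative. The second organizes its diagnostic components.

The proof in [5] takes the completeness, dimension and irreducibility of spherical harmonics from the literature. It then expands a polynomial in every affine frame, follows the coefficients, and appeals to Schur's lemma and to the density of polynomials.

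A shorter proof can be assembled from standard sources, since the product basis is classical for rotation-invariant weights; see [6, Chap. 5] and [9, Sec. 9.5]. Besides orthogonality and density, the shortest such route we know needs three separate arguments:

1. Spanning comes from the dimension of the spaces of harmonics, which is obtained from the harmonic decomposition of homogeneous polynomials [3, Theorem 1.3 and Corollary 1.4].
2. Irreducibility under rotations comes from the uniqueness of the zonal harmonic ([3, Sec. 7], [8, Theorem 5.11]). This is commonly proved by turning Laplace's equation into a recurrence, as recently in [4, Lemma 3.2].
3. Affine irreducibility comes from that of symmetric powers, usually treated with weight vectors [7, Lecture 15].

In this paper all three are replaced by one lemma about the coefficient of $y_1^k$ in a polynomial. It shows that the orthogonal polynomials of degree $k$ have room for at most $[k/2]+1$ nonzero, mutually orthogonal, rotation-invariant subspaces. The product basis already supplies that many, so nothing is left over and none of them can split. Stretching the first coordinate isolates the same coefficient and gives affine irreducibility. We need no harmonic decomposition, dimension formula for harmonics, uniqueness of zonal harmonics, Haar measure or theorem of representation theory.

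The devices themselves are classical. Bounding the number of invariant summands by the number of vectors fixed by a stabilizer is a form of Frobenius reciprocity; see Coifman and Weiss [2] for spherical harmonics treated in that spirit. That powers of linear forms span is well known [3, Theorem 3.4], as is the list of affine-invariant polynomial spaces (see [1, Sec. 3]). Our orthogonality and density arguments are the usual ones ([3, Theorem 1.2], [6, Chap. 3]). The contribution is an arrangement in which these few steps prove the whole theorem.

Section 2 fixes the setting. Section 3 states the theorem and explains where its original wording must be amended. Section 4 checks the invariance of the test, and Section 5 concludes. The proof is in Appendix A.

## 2. The Setting of the Smooth Test

Let $\boldsymbol X$ have density (1.1). Of the hypotheses in [5], only the following is needed.

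*Assumption* A: The moment generating function of $\boldsymbol X$ is finite in a neighborhood of the origin.

Let $L^2(f,\eta)$ be the real Hilbert space with scalar product $\langle g,h\rangle=\mathbb E[g(\boldsymbol X)h(\boldsymbol X)]$. Let $AL(m)$ be the group of maps $\gamma(\boldsymbol x)=\mathbf A(\boldsymbol x+\boldsymbol b)$ with $\mathbf A$ non-singular. Following [5], set

$$\mathbb H_{(f,\eta)}=\{h:\ h\circ\gamma\in L^2(f,\eta)\text{ for all }\gamma\in AL(m)\}.$$

Write $\mathcal P_k$ for the real polynomials of degree at most $k$, with $\mathcal P_{-1}=\{0\}$. By Assumption A they all belong to $\mathbb H_{(f,\eta)}$. The scalar product is positive definite on them, because the zeros of a nonzero polynomial form a Lebesgue null set.

A subspace is *invariant* under a group of maps if it is closed under composition with each of them. It is *irreducible* if, in addition, its only invariant subspaces are $\{0\}$ and itself.

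## 3. The orthonormal basis

### 3.1. Construction

Put $\boldsymbol y=\mathbf V^{-1/2}(\boldsymbol x-\boldsymbol\mu)$. The orthogonal group $\mathcal O(m)$ acts on this standardized variable. In polar coordinates, $\boldsymbol Y=\mathbf V^{-1/2}(\boldsymbol X-\boldsymbol\mu)=R\boldsymbol U$, where $R=\|\boldsymbol Y\|$ is independent of $\boldsymbol U$ and $\boldsymbol U$ is uniform on the unit sphere $\Omega_m$.

Let $E_m(i)$ be the space of homogeneous polynomials of degree $i$ in $\boldsymbol y$ with zero Laplacian. Denote its dimension by $e_m(i)$; no formula for this number is assumed. Choose a basis $\{\Psi_{i,\ell},\ \ell=1,\ldots,e_m(i)\}$ such that

$$\mathbb E[\Psi_{i,\ell}(\boldsymbol U)\Psi_{i,\ell'}(\boldsymbol U)]=\delta_{\ell\ell'}.\tag{3.1}$$

For the radius, let $s_{j,i}(r)$ be polynomials of degree $j$ in $r^2$ such that

$$\mathbb E[R^{2i}s_{j,i}(R)s_{j',i}(R)]=\delta_{jj'}.\tag{3.2}$$

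This is condition (3.4) of [5]. Such polynomials exist by the Gram–Schmidt process, since $R$ has a density and all its moments.

With $[z]$ the integer part of $z$, let $B_k=\{(j,\ell):0\le j\le[k/2],\ 1\le\ell\le e_m(k-2j)\}$. For $(j,\ell)\in B_k$ and $\boldsymbol y=r\boldsymbol u$ with $r=\|\boldsymbol y\|$, define

$$\pi_{k,j,\ell}=r^{k-2j}s_{j,k-2j}(r)\Psi_{k-2j,\ell}(\boldsymbol u)=s_{j,k-2j}(\|\boldsymbol y\|)\,\Psi_{k-2j,\ell}(\boldsymbol y).\tag{3.3}$$

The last expression shows that this is a polynomial of degree $k$. We call $\Pi_{k,j}=\operatorname{Span}\{\pi_{k,j,\ell}:1\le \ell\le e_m(k-2j)\}$ a *block*.

### 3.2. The theorem

**Theorem 3.1.** *Fix $\eta$ and suppose that Assumption A holds. Let $\Pi_0=\mathcal P_0$. For $k\ge1$, let $\Pi_k$ consist of the $p\in\mathcal P_k$ such that*

$$\langle p,q\circ\gamma\rangle=0\quad\text{for all }q\in\Pi_{k'},\ 0\le k'<k,\ \gamma\in AL(m).\tag{3.4}$$

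*i) The $\Pi_k$ are mutually orthogonal, $\mathcal P_k=\Pi_0\oplus\cdots\oplus\Pi_k$, and*

$$\mathbb H_{(f,\eta)}=\bigoplus_{k=0}^\infty\Pi_k,\tag{3.5}$$

*in the sense that each $h\in\mathbb H_{(f,\eta)}$ is the sum, in norm, of its projections on the $\Pi_k$. The same holds for each $h\in L^2(f,\eta)$.*

*ii) The $\pi_{k,j,\ell}$, $(j,\ell)\in B_k$, form an orthonormal basis of $\Pi_k$, and*

$$\dim\Pi_k=\sum_{j=0}^{[k/2]}e_m(k-2j)=\binom{m+k-1}{k}.\tag{3.6}$$

*Moreover $\Pi_k=\bigoplus_{j=0}^{[k/2]}\Pi_{k,j}$, where $\Pi_{k,j}$ is an irreducible $\mathcal O(m)$-invariant subspace of dimension $e_m(k-2j)$.*

*Finally, $\Pi_k$ is $AL(m)$-invariant and irreducible modulo $\mathcal P_{k-1}$. That is, for $p\in\Pi_k$ and $\gamma\in AL(m)$ there is a unique $T_\gamma p\in\Pi_k$ with*

$$p\circ\gamma-T_\gamma p\in\mathcal P_{k-1},\tag{3.7}$$

*and the only subspaces of $\Pi_k$ stable under all the $T_\gamma$ are $\{0\}$ and $\Pi_k$. In particular, no nonzero proper subspace of $\Pi_k$ is $AL(m)$-invariant.*

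This is [5, Theorem 3.1], apart from the two points below.

**Remark 1.** In [5], $\Pi_k$ is called $AL(m)$-invariant without the words "modulo $\mathcal P_{k-1}$". That assertion is false. The polynomial $x_1-\mu_1$ lies in $\Pi_1$, but its translate $x_1-\mu_1+1$ is not orthogonal to the constants. It fails for every generator and every $k\ge1$: by part b) of the Lemma in Appendix A, the affine images of any nonzero $p\in\Pi_k$ span all of $\mathcal P_k$. Hence the remainder in (3.7) cannot be dropped.

The action (3.7) is the one that the proof in [5] works with. The coefficients $a_{j,k-2j,\ell}(\gamma)$ that define the representation there are the coordinates of $T_\gamma p$.

**Remark 2.** Although [5] calls $\mathbb H_{(f,\eta)}$ a Hilbert space, it need not be complete, which is why we specify the meaning of (3.5). For the MVN, $h(\boldsymbol y)=\exp(\|\boldsymbol y\|^2/8)$ is square integrable but $h(2\boldsymbol y)$ is not. So $\mathbb H_{(f,\eta)}$ is then a proper dense subspace of $L^2(f,\eta)$.

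## 4. Invariance of the test components

Remark 1 does no harm to the test. Transforming $\boldsymbol X$ by $\gamma$ changes $(\boldsymbol\mu,\mathbf V)$ into $(\gamma(\boldsymbol\mu),\mathbf A\mathbf V\mathbf A^T)$. The standardized variable $\boldsymbol y$ therefore becomes $\mathbf O\boldsymbol y$, where

$$\mathbf O=(\mathbf A\mathbf V\mathbf A^T)^{-1/2}\mathbf A\mathbf V^{1/2},\qquad \mathbf O\mathbf O^T=\mathbf I_m.$$

Thus composition with $\gamma$ carries each $\Pi_k$ and each block built at the new parameter exactly onto the one built at the old parameter.

The same computation applies to a sample standardized with an affine-equivariant estimator of $\eta$. Let $\bar{\boldsymbol\pi}_{k,j}$ be the sample mean of the vector $(\pi_{k,j,\ell})_\ell$. The $\Psi_{i,\ell}\circ\mathbf O$ form another orthonormal basis of $E_m(i)$. Transforming the sample thus multiplies all the $\bar{\boldsymbol\pi}_{k,j}$ with $k-2j=i$ by the same orthogonal matrix, so the quantities

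$$\bar{\boldsymbol\pi}_{k,j}^T\,\bar{\boldsymbol\pi}_{k',j'},\qquad k-2j=k'-2j',$$

are $AL(m)$-invariant. The components $\mathcal U_K,\mathcal I_K,\mathcal R_K$ in [5, (4.2)] are fixed linear combinations of these quantities. They are therefore invariant, as is their sum $\mathcal Q_K$.

## 5. Conclusions

Beyond orthogonality and density, the basis theorem of [5] reduces to one count and one limit. The facts about spherical harmonics that usually precede it now follow from it. The block $j=0$ gives the irreducibility of $E_m(k)$. Subtracting (3.6) at $k-2$ from (3.6) at $k$ gives, for $k\ge2$,

$$e_m(k)=\binom{m+k-1}{m-1}-\binom{m+k-3}{m-1}.$$

The moment generating function is needed only for the infinite expansion (3.5). Everything else holds as soon as all moments are finite.

## Appendix A: Proof of Theorem 3.1

The change of variable $\boldsymbol x\mapsto\boldsymbol y$ preserves degrees and conjugates $AL(m)$ to itself, so we work in $\boldsymbol y$ throughout.

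Suppose that $\mathcal P_{k-1}=\Pi_0\oplus\cdots\oplus\Pi_{k-1}$. The polynomials $q\circ\gamma$ in (3.4) then lie in $\mathcal P_{k-1}$, and those with $\gamma$ the identity span it. Hence, by induction,

$$\Pi_k=\mathcal P_k\cap\mathcal P_{k-1}^{\perp},\qquad \mathcal P_k=\mathcal P_{k-1}\oplus\Pi_k.\tag{A.1}$$

Composition with $\mathbf O\in\mathcal O(m)$ preserves degrees and scalar products, so $\Pi_k$ is $\mathcal O(m)$-invariant.

For $p\in\mathcal P_k$, let $p^\sharp$ be its homogeneous part of degree $k$. By (A.1), $p\mapsto p^\sharp$ is a linear bijection from $\Pi_k$ onto the homogeneous polynomials of degree $k$. Counting monomials gives $\dim\Pi_k=\binom{m+k-1}{k}$.

**Lemma.**

*a) $\Pi_k$ contains at most $[k/2]+1$ nonzero, mutually orthogonal, $\mathcal O(m)$-invariant subspaces.*

*b) An $AL(m)$-invariant subspace of $\mathcal P_k$ that is not contained in $\mathcal P_{k-1}$ equals $\mathcal P_k$.*

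*Proof.* Let $\lambda(p)$ be the coefficient of $y_1^k$ in $p\in\mathcal P_k$, and let $\boldsymbol u_0=(1,0,\ldots,0)^T$. Then

$$\lambda(p\circ\mathbf O)=p^\sharp(\mathbf O\boldsymbol u_0),\qquad\mathbf O\in\mathcal O(m).\tag{A.2}$$

Here $\mathbf O\boldsymbol u_0$ can be any unit vector, and a nonzero homogeneous polynomial cannot vanish on the whole sphere. So $\lambda$ is not identically zero on any $\mathcal O(m)$-invariant subspace $W\subset\mathcal P_k$ with $W\not\subset\mathcal P_{k-1}$. This applies to the subspaces in both a) and b).

a) If $m=1$ then $\dim\Pi_k=1$, so assume $m\ge2$. Let $W$ be one of the subspaces. There is a unique $z\in W$ with $\langle p,z\rangle=\lambda(p)$ for all $p\in W$, and $z\neq0$. If $\mathbf O\boldsymbol u_0=\boldsymbol u_0$, then (A.2) gives

$$\langle p,z\circ\mathbf O\rangle=\langle p\circ\mathbf O^{-1},z\rangle=\lambda(p\circ\mathbf O^{-1})=\lambda(p),\qquad p\in W,$$

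so $z\circ\mathbf O=z$ by uniqueness. Hence $z(\boldsymbol y)=z(y_1,\pm\rho,0,\ldots,0)$ for both signs, where $\rho^2=y_2^2+\cdots+y_m^2$. Thus $z$ is a polynomial in $y_1$ and $\rho^2$, and

$$z^\sharp\in\operatorname{Span}\{y_1^{k-2j}\rho^{2j}:\ 0\le j\le[k/2]\}.$$

Mutually orthogonal subspaces give linearly independent $z$, and therefore linearly independent $z^\sharp$. There can be at most $[k/2]+1$ of these.

b) Call the subspace $W$ and take $p\in W$ with $\lambda(p)=1$. Being finite-dimensional, $W$ is closed under limits of coefficients, so it contains

$$\lim_{t\to\infty}t^{-k}p(ty_1,y_2,\ldots,y_m)=y_1^k.$$

For $\boldsymbol a\ne\boldsymbol 0$, the function $1+\boldsymbol a^T\boldsymbol y$ is the first coordinate of an element of $AL(m)$. Hence $(1+\boldsymbol a^T\boldsymbol y)^k\in W$.

Now let $L$ be a linear form on $\mathcal P_k$ that vanishes on $W$. The polynomial $\boldsymbol a\mapsto L\big((1+\boldsymbol a^T\boldsymbol y)^k\big)$ is then identically zero. By the multinomial formula, its coefficients are positive multiples of the values of $L$ at all the monomials of degree at most $k$. So $L=0$, and $W=\mathcal P_k$. ∎

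**Proof of i).** Orthogonality and the finite decomposition follow from (A.1). For the infinite expansion, it suffices to show that any $g\in L^2(f,\eta)$ orthogonal to all polynomials is zero.

Fix $\boldsymbol t\in\mathbb R^m$. By Assumption A and the Cauchy–Schwarz inequality, $\mathbb E\big[|g(\boldsymbol Y)|e^{\varepsilon|\boldsymbol t^T\boldsymbol Y|}\big]<\infty$ for some $\varepsilon>0$. Therefore

$$F(w)=\mathbb E\big[g(\boldsymbol Y)e^{w\,\boldsymbol t^T\boldsymbol Y}\big]$$

is holomorphic in the strip $|\operatorname{Re}w|<\varepsilon$. Its derivatives at $0$ are $\mathbb E[g(\boldsymbol Y)(\boldsymbol t^T\boldsymbol Y)^n]=0$ for $n\ge0$. So $F$ vanishes on the strip, and in particular $F(\sqrt{-1})=0$. As $\boldsymbol t$ is arbitrary, the product of $g$ with the density of $\boldsymbol Y$ is an integrable function with zero Fourier transform. Hence $g(\boldsymbol Y)=0$ almost surely. ∎

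**Proof of ii).** *Orthonormality.* Let $h\in E_m(i)$ and $h'\in E_m(i')$. By homogeneity, their outward normal derivatives on $\Omega_m$ are $ih$ and $i'h'$. Green's identity gives

$$(i-i')\int_{\Omega_m}hh'=\int_{\|\boldsymbol y\|\le1}(h'\Delta h-h\Delta h')=0,$$

so harmonics of different degrees are orthogonal on the sphere. With $i=k-2j$ and $i'=k'-2j'$, the independence of $R$ and $\boldsymbol U$ gives

$$\langle\pi_{k,j,\ell},\pi_{k',j',\ell'}\rangle=\mathbb E\big[R^{i+i'}s_{j,i}(R)s_{j',i'}(R)\big]\;\mathbb E\big[\Psi_{i,\ell}(\boldsymbol U)\Psi_{i',\ell'}(\boldsymbol U)\big].$$

The second factor is $\delta_{ii'}\delta_{\ell\ell'}$ by the above and (3.1). When $i=i'$, the first is $\delta_{jj'}$ by (3.2). So the whole family (3.3) is orthonormal.

*Spanning and $\mathcal O(m)$-irreducibility.* Each block is $\mathcal O(m)$-invariant, because orthogonal maps preserve $\|\boldsymbol y\|$ and commute with the Laplacian. Assume inductively that the polynomials (3.3) of degree less than $k$ span $\mathcal P_{k-1}$, which is vacuous for $k=0$. By orthonormality and (A.1), the blocks $\Pi_{k,0},\ldots,\Pi_{k,[k/2]}$ are then mutually orthogonal subspaces of $\Pi_k$.

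Let $m\ge2$. No block is zero, since $\operatorname{Re}(y_1+\sqrt{-1}\,y_2)^i$ is a nonzero element of $E_m(i)$. The blocks therefore attain the bound in part a) of the Lemma. Now the orthogonal complement of one $\mathcal O(m)$-invariant subspace within another is again invariant. If the blocks did not fill $\Pi_k$, we could add the complement of their sum to the list. If a block were reducible, we could replace it by two nonzero orthogonal invariant subspaces. Either would exceed the bound. So the blocks fill $\Pi_k$ and are irreducible.

If $m=1$, then $\Pi_k$ is a line. The block $\Pi_{k,[k/2]}$ is nonzero because $1$ and $y_1$ are harmonic, so it equals $\Pi_k$ and the other blocks are $\{0\}$.

This completes the induction. Comparing dimensions gives (3.6).

*Affine irreducibility.* Since $p\circ\gamma\in\mathcal P_k=\mathcal P_{k-1}\oplus\Pi_k$, the element $T_\gamma p$ in (3.7) exists and is unique. Let $W\subset\Pi_k$ be a nonzero subspace stable under all the $T_\gamma$. Then $\mathcal P_{k-1}\oplus W$ is $AL(m)$-invariant and is not contained in $\mathcal P_{k-1}$. By part b) of the Lemma it equals $\mathcal P_k$, so $W=\Pi_k$. ∎

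**Remark 3.** In [5], $\mathcal O(m)$ is called the group of rotations. The theorem remains true if this is read as $SO(m)$. For $m\ge3$ the proof is unchanged, since $SO(m)$ and $SO(m-1)$ are transitive on their unit spheres. For $m=2$, a block with $i=k-2j\ge1$ is a plane with angular factors $\cos i\theta$ and $\sin i\theta$. The rotation through $\pi/(2i)$ acts on it as a quarter turn, so it has no invariant line. All remaining blocks have dimension at most one.
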